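# Deleting Small Jumps Without Changing Option Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how wide a hole can be cut around zero in the Lévy density of an asset price without changing any European option price of maturity at least $T$. The reference model is an exponential Lévy model with volatility $\sigma>0$ and tempered stable jumps of index $\beta\in[-1,2)$. Its competitors are Itô semimartingales whose Lévy density is at most of the same order at zero and whose characteristics move by $O(s^H)$, in every $L^p$, over a time $s$, where $0<H\le1$. We find the maximal half-width of the hole as $T\to0$, including its constant. It is $t_*\sigma\sqrt{T\ln(1/T)}$ if $\beta<2-2H$. It is $(2j/y_*)\sigma\sqrt{T/\ln(1/T)}$ if $\beta>2-2H$ and the small jumps are asymptotically symmetric. Here $j$ is the first positive zero of the Bessel function $J_{1-\beta/2}$, and $t_*$ and $y_*$ come from a single planar obstacle problem. Every narrower hole is realized exactly by a finite activity model with almost constant local volatility. Every wider hole is detected from noisy options of maturity $T$ on a sufficiently fine strike grid.

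*Key words and phrases.* Identification, Itô semimartingale, Lévy density, local volatility, obstacle problem, options.

## 1. Introduction

Short-dated options reveal a good deal about the jumps of an asset price. Qin and Todorov [20] show that one noisy cross-section with a small maturity $T$ recovers $z^3\nu(z)$ in $L^2$, where $\nu$ is the spot Lévy density, even if volatility and jump intensity are stochastic. The weight $z^3$ suppresses the small jumps, and their estimator smooths over distances much larger than $\sqrt T\ln(1/T)$. Yet the small jumps are what separates compound Poisson models from models of infinite activity. It is natural to ask how many of them the option prices actually require.

In this paper, we start from a Lévy model with a diffusion and tempered stable jumps of index $\beta$, and we try to delete all jumps below some size. The remaining jumps may be modified, within a fixed multiple of a tempered stable density of the same index. The characteristics may also move by $O(s^H)$ over a time $s$, as they do in stochastic volatility models. No European option with maturity $T$ or longer may change its price.

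We determine the largest size $\rho_T$ for which this can be done, up to a factor $1+o(1)$. If $\beta<2-2H$, then $\rho_T$ is of order $\sqrt{T\ln(1/T)}$. Below this size the Lévy density can be altered freely within the bound just mentioned, and above it the prices determine the intensity of jumps in each band. If $\beta>2-2H$ and the small jumps are asymptotically symmetric, then $\rho_T$ is of order $\sqrt{T/\ln(1/T)}$. For diffusive volatility, $H=1/2$, the two cases are those of finite and infinite variation, with $\beta=1$ left out.

The argument runs as follows. A change in the Lévy density reaches the prices only after convolution with a Gaussian, so its effect is an entire function of the log-strike. Moving volatility can cancel this effect if it lies below a certain profile on the real line. The largest subharmonic function compatible with that profile then limits what can be hidden, and a $\bar\partial$ construction attains the limit. In the second regime, positivity of the Lévy density also binds. The widest holes are then obtained by moving the small jumps to the zeros of a Bessel function.

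Three lines of earlier work are related to ours. First, [3, 20, 22] estimate the Lévy measure, or functionals of it, from options. The lower bounds in [3, 20] come from observation error, whereas our obstruction remains when a continuum of strikes and maturities is observed exactly.

Second, short-maturity expansions show when jumps dominate a given feature of the smile [5, 9, 19]. The closest is Mijatović and Tankov [19], who introduced the strike scale $\sqrt{T\ln(1/T)}$ and found the limiting smile of Lévy models on it. The line $\beta=2-2H$ appears in Burés and Vives [5], where it decides whether volatility or jumps drive the at-the-money skew. These results compute prices in a given model. We need to control all models that produce given prices.

Third, jumps can be traded for volatility. The Gaussian substitution of [1] and the moment-matching schemes of [17] do so approximately. Dupire's formula [11] and its version with jumps [7] do so exactly, but give no bound on the local volatility, which can explode at short maturities [13]. Our replacement is exact, keeps the local variance uniformly within $T^H$ of a constant, and is asymptotically as wide as possible.

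We also borrow several tools. Combining subharmonic envelopes with Hörmander's estimate is standard for Bergman kernels [4], and potential theory is applied to the extrapolation of entire functions in [2]. The Bessel quadrature is due to [12, 15], and our dual test function is of the kind used for Logan's problem [14].

Sections 2 and 3 contain the setup and the assumptions. The main results are in Section 4, and Section 5 bounds their constants. Section 6 concludes, and Section 7 contains the proofs.

## 2. Setup and notation

Interest rates and dividends are zero. A *model* is a risk-neutral martingale $X=e^x$ with

$$x_s=\int_0^s a_u\,du+\int_0^s\sigma_u\,dW_u+\int_0^s\!\int_{\mathbb R}z\,\widetilde\mu(du,dz),\tag{2.1}$$

where $W$ is a Brownian motion and the jump measure $\mu$ has compensator $\nu_u(z)\,du\,dz$. We call $\nu_0$ the spot Lévy density. The out-of-the-money option price $O_T(k)$ equals $\mathbb E(e^k-e^{x_T})^+$ for $k\le0$ and $\mathbb E(e^{x_T}-e^k)^+$ for $k>0$.

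The *reference model* has constant volatility $\sigma>0$ and the time-independent tempered stable Lévy density

$$\nu(z)=c_\pm|z|^{-1-\beta}e^{-\lambda_\pm|z|}\quad\text{for }\pm z>0,\qquad c_\pm>0,\quad\lambda_\pm\ge4,\quad\beta\in[-1,2).\tag{2.2}$$

The CGMY specification [6] is the case $c_+=c_-$. We write $\bar\nu(z)=|z|^{-1-\beta}e^{-4|z|}$ and $\ell=\ln(1/T)$.

For the statistical result, the data are

$$\widehat O_T(k_i)=O_T(k_i)+\varepsilon_i,\qquad -1=k_0<k_1<\dots<k_N=1,\tag{2.3}$$

and we set $\Delta_i=k_i-k_{i-1}$.

## 3. Assumptions

Fix $H\in(0,1]$. The competing model may depend on $T$. A family of models indexed by $T$ is *regular* if A1 and A2 hold with constants that do not depend on $T$.

**A1.** *The spot characteristics are deterministic, with $A^{-1}\le\sigma_0\le A$ and $\nu_0\le A\bar\nu$.*

**A2.** *There is an adapted, nondecreasing, left-continuous process $\xi$ such that, for $s\le1$ and every $p\ge1$,*

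$$|\sigma_s^2-\sigma_0^2|\le\xi_s,\qquad|\nu_s-\nu_0|\le\xi_s\bar\nu,\qquad\mathbb E\xi_s^p\le A_ps^{pH}.$$

**A3.** *The grid is deterministic and $\max_i\Delta_i\le AT^{1/2+2H+(1-\beta)^+}$.*

**A4.** *The errors are independent and centered, with $\mathbb E\varepsilon_i^2\le A\,O_T(k_i)^2$.*

Assumption A1 requires no smoothness of $\nu_0$. Assumption A2 allows arbitrary dependence between price, volatility and jump intensity. It holds with $H=1/2$ for square-root volatility with jump intensity proportional to variance, as in the simulations of [20]. Smaller values of $H$ allow rough volatility. Unlike the assumptions of [20], A2 excludes volatility jumps of order one and imposes no semimartingale structure on volatility. Assumptions A3 and A4 are used only in Theorem 2. The latter is the relative error condition of [20].

## 4. The widest hole in the Lévy density

Put

$$R=\sqrt{2-\beta},\qquad D=2-\beta-2H,\qquad\phi(t)=\min\{(t^2-D)/2,\ H\}.\tag{4.1}$$

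Write $\zeta=t+iy$ for a point of $\mathbb C$. We use $\Delta w\le1$ to mean that $y^2/2-w$ is subharmonic. Let $w$ be the smallest function on $\mathbb C$ such that

$$w\ge0,\qquad\Delta w\le1,\qquad w(t)\ge\phi(t)\ \text{ for real }t.\tag{4.2}$$

It exists by Lemma 1. Define $t_*=\sup\{t\ge0:w(t)=0\}$ if $D>0$, and $y_*=\inf\{y\ge0:w(iy)=0\}$ if $D<0$. These numbers depend only on $(\beta,H)$, and they are positive and finite by Proposition 1. With $j$ the first positive zero of $J_{1-\beta/2}$, set

$$\rho_T=\begin{cases}t_*\,\sigma\sqrt{T\ell}&\text{if }D>0,\\[2pt](2j/y_*)\,\sigma\sqrt{T/\ell}&\text{if }D<0.\end{cases}\tag{4.3}$$

**THEOREM 1.** *Suppose that $D>0$, or that $D<0$ and $c_+=c_-$. Let $\theta\in(0,1)$. For every sufficiently small $T$, there is a model*

$$dx_s=-\tfrac12V(s,x_s)\,ds+\sqrt{V(s,x_s)}\,dW_s+dZ_s,\tag{4.4}$$

*with $V$ smooth and $Z$ a pure-jump Lévy process with Lévy density $\nu_0$ and $\mathbb Ee^{Z_1}=1$, such that:*

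*(a) $\nu_0(z)=0$ for $|z|<\theta\rho_T$;*

*(b) $|V(s,x)-\sigma_0^2|\le(s\wedge T)^H$ for all $s$ and $x$, where $\sigma_0\to\sigma$, and $\nu_0/\nu$ is bounded uniformly in $T$, so the family is regular;*

*(c) at every strike and every maturity $s\ge T$, option prices equal those of the reference model.*

*If $D>0$, one can take $\sigma_0=\sigma$ and $\sup_{|z|>\theta\rho_T}|\nu_0/\nu-1|\to0$. In that case the zero in (a) can be replaced by any measurable function between $0$ and a fixed multiple of $\nu$.*

**THEOREM 2.** *Suppose A3 and A4 hold. Consider either of the following conditions on a regular family.*

*(i) $D>0$ and, for a given nondegenerate compact interval $I$ disjoint from $[-1,1]$,*

$$\liminf_{T\to0}\left|\frac{\int_{\rho_TI}\nu_0(z)\,dz}{\int_{\rho_TI}\nu(z)\,dz}-1\right|>0.$$

*(ii) $D<0$, $c_+=c_-$ and, for a given $\theta>1$, $\ \rho_T^\beta\int_{|z|<\theta\rho_T}\nu_0(z)\,dz\to0$.*

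*There is a test based on (2.3) whose rejection probability tends to zero under the reference model and to one along every regular family satisfying the condition. In particular, for small $T$, such a family does not reproduce the reference prices of maturity $T$.*

A hole of half-width $\theta\rho_T$ with $\theta>1$ falls under (i) or (ii). The two theorems therefore identify $\rho_T$ as the sharp limit. The limit is the same for one noisy cross-section satisfying A3 and A4 as for the exact surface beyond $T$.

**REMARK 4.1.** The model (4.4) has finitely many jumps on bounded time intervals. Hence options with maturity at least $T$ cannot rule out finite activity within the regular class. Also, no estimator based on them is consistent for $|z|^{1+\beta}\nu_0(z)$ along all regular families at sizes $|z|<\theta\rho_T$, $\theta<1$.

We give an informal reading of (4.2). Consider the log-strike $t\sigma\sqrt{T\ell}$. Up to logarithms and a common factor, the diffusion contributes $T^{t^2/2}$ to the return density and the jumps contribute $T^{R^2/2}$. Moving characteristics can change the density by a fraction $T^H$. Measured against the jump contribution, the available room is thus $T^{\phi(t)}$.

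This suggests that jumps are hidden exactly where $\phi<0$, that is, for $|t|<\sqrt D$. The true constant $t_*$ is strictly smaller. The reason is that precise information at larger strikes propagates inward by analytic continuation, and $w$ measures how much of it survives. The imaginary direction represents frequency. When $D<0$, the characteristic exponent is recovered up to the frequency $y_*\sqrt{\ell/T}/\sigma$. The factor $2j$ converts that bandwidth into the widest hole compatible with a nonnegative Lévy density.

The hole also differs from the flat part of the limiting smile in [19], whose half-width is $\sigma\sqrt{(1\wedge(2-\beta))T\ell}$. For finite variation jumps that width does not depend on $\beta$, while $t_*$ does. For $D<0$, the hole is narrower by a factor of order $\ell$.

## 5. The two constants

We have no closed form for $w$, but explicit solutions of a simpler problem give bounds.

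**PROPOSITION 1.** *If $D>0$, then*

$$\frac2\pi\sqrt D\,\arctan\sqrt{\frac D{2H}}\ \le\ t_*\ \le\ \min_{0<a\le\sqrt{2H}}\Big(\sqrt{D+a^2}-\frac{2a}\pi\Big)\ <\ \sqrt D.$$

*If $D<0$, then $\sqrt{-D}\le y_*\le\sqrt{2H}$.*

For fixed $\beta$ and $H\to0$, the bounds give $t_*=\sqrt{2-\beta}-\frac2\pi\sqrt{2H}+O(H)$. For $H=1/2$ and the three indices simulated in [20], they give the following ranges.

| $\beta$ | $-0.5$ | $0$ | $0.5$ |
|---|---|---|---|
| range for $t_*$ | $[0.69,\,0.95]$ | $[0.50,\,0.78]$ | $[0.27,\,0.55]$ |

The asymptotics are in $\ln(1/T)$, so these values need not be accurate at traded maturities.

## 6. Conclusion

For tempered stable reference models and regular competitors, the shortest available maturity sets a sharp limit on the small jumps that option prices require. Below the limit the failure is one of identification, and more accurate quotes cannot remove it. We have not treated the boundary $\beta=2-2H$, the case $c_+\ne c_-$ when $D<0$, or the sharp limit on grids coarser than A3.

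## 7. Proofs

Throughout, $T$ is small. The constants $C,c>0$ do not depend on $T$ and may change between occurrences.

### 7.1. Notation

Let $\varphi_v$ be the $N(0,v)$ density and $f^*(u)=\int e^{iux}f(x)\,dx$. The generator associated with $(\sigma_s,\nu_s)$ is

$$\mathcal A_s\Phi=\tfrac12\sigma_s^2(\Phi''-\Phi')+\int\big[\Phi(\cdot+z)-\Phi-(e^z-1)\Phi'\big]\nu_s(z)\,dz.$$

Let $L$ be the Lévy process with generator $\mathcal A_0$, and write $\mathbb Ee^{iuL_s}=e^{s\psi_0(u)}$. The symbols $\mathcal A$ and $\psi$ refer to the reference model.

Put $\mathcal B=\partial^2+\partial$ and

$$\mathcal Ig(x)=\int_x^\infty(e^{z-x}-1)g(z)\,dz\quad(x>0),\qquad\mathcal Ig(x)=\int_{-\infty}^x(1-e^{z-x})g(z)\,dz\quad(x<0).$$

Then $\mathcal B\mathcal Ig=g$ off zero. If $g$ is supported in $[-b,b]\subset[-1,1]$, so is $\mathcal Ig$, and $\|\mathcal Ig\|_1\le C\int z^2|g|$. Taylor's formula in the variable $e^z$ gives

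$$(\mathcal A_0-\mathcal A)\Phi(x)=\int(\Phi''-\Phi')(x+z)\,G(dz),\tag{7.1}$$

where the signed measure $G$ has an atom $(\sigma_0^2-\sigma^2)/2$ at zero and density $\mathcal I(\nu_0-\nu)$ elsewhere.

We will construct $G$ first, read off $\sigma_0$ from its atom, and set $\nu_0=\nu+\mathcal BG$ off zero. The kernel of $\mathcal B$ is spanned by $1$ and $e^{-z}$, and our densities decay faster than $e^{-4|z|}$. Hence (7.1) holds for the resulting pair.

### 7.2. Proof of Theorem 1

Let $\omega=\sigma\sqrt{T\ell}$. In each case below we choose $\delta\in(0,1/4)$, then $v\in(1/2,1)$ with $(1/v-1)R^2\le\delta$, and set $n=\ell/v$. We construct $G$ so that (a) holds,

$$0\le\nu_0\le C\nu,\qquad\nu_0\ge\nu/2\ \text{ on }|z|\ge R\omega,\qquad\sigma_0\to\sigma,\qquad G(z)=O(e^{-|z|/\omega})\ \text{ as }|z|\to\infty,\tag{7.2}$$

and

$$|G*\varphi_{v\sigma^2T}(\omega t)|\le T^{(1-\beta)/2+\phi(t)+\delta}e^{-|t|},\qquad t\in\mathbb R.\tag{7.3}$$

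Lemma 5 then provides $V$ and completes the proof. Let $\mathsf G$ be the image of $\omega^{\beta-2}G$ under $z\mapsto t=z/\omega$. For (7.3), it suffices to show

$$|\mathsf G*\varphi_{1/n}(t)|\le Cn^C\,T^{\phi(t)+2\delta}e^{-|t|}.\tag{7.4}$$

*The case $D>0$.* Put $t_1=\theta t_*$. Choose $\epsilon>0$ with $t_1+3\epsilon<t_*$, and $\kappa>1$ with $(\kappa^2-1)D<\epsilon^2$. Define

$$w_1(\zeta)=\kappa^2w\big((\zeta+\epsilon)/\kappa\big)1_{\{t>0\}}.$$

By Lemma 1, $w_1$ vanishes outside $\mathcal N=\{t\ge t_1+2\epsilon,\ |y|\le\kappa\sqrt{2H}\}$. In particular, $\Delta w_1\le1$. For some $\delta<D/8$ and all $t\ge0$,

$$\kappa^2\phi\big((t+\epsilon)/\kappa\big)=\min\{((t+\epsilon)^2-\kappa^2D)/2,\ \kappa^2H\}\ge\phi(t)+3\delta.$$

By Lemma 1(b), there is therefore $r_0>0$ such that

$$w_1\ge\phi(t)+2\delta\quad\text{on the disc of radius }r_0\text{ about }t,\tag{7.5}$$

for all $t\ge0$. For $t\le\sqrt{D/2}$ this is immediate, because the right side is negative.

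Let $\nu^\circ$ be the density prescribed in the hole. Let $\mathsf G_0$ be the rescaled version of $\mathcal I((\nu^\circ-\nu)1_{\{|z|<t_1\omega\}})$. It is supported in $[-t_1,t_1]$ and has bounded total variation. So $F_0=\mathsf G_0*\varphi_{1/n}$ satisfies

$$|F_0(\zeta)|\le C\sqrt n\exp\{n[y^2-(|t|-t_1)_+^2]/2\}.$$

Apply Lemma 2 with $\eta\le1-v$, so that $n(1-\eta)\ge\ell$. It gives $\mathsf G_+$, supported in $[t_1,\infty)$, such that $F_0+\mathsf G_+*\varphi_{1/n}$ obeys the bound (7.4) at those $t\ge0$ where $\phi(t)+2\delta>0$. At the other $t\ge0$, the trivial bound $C\sqrt n$ suffices. By reflection we obtain $\mathsf G_-$, supported in $(-\infty,-t_1]$, which does the same for $t\le0$.

For $\pm t\ge0$, we have $|\mathsf G_\mp*\varphi_{1/n}(t)|\le C\sqrt n\,T^{t^2/2}$. Since $t^2/2-\phi(t)=\max\{D/2,\ t^2/2-H\}$, this term also obeys (7.4). Thus $\mathsf G=\mathsf G_0+\mathsf G_++\mathsf G_-$ satisfies (7.4).

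The resulting $\nu_0$ equals $\nu^\circ$ in the hole. Outside it, Lemma 2(a) gives

$$|\nu_0(z)-\nu(z)|\le o(1)\,\omega^{-1-\beta}e^{-|z|/\omega}\le o(1)\,\nu(z)$$

uniformly in $z$. There is no atom, and $t_1<R$ by Proposition 1. This proves (7.2) and the last assertions of the theorem.

*The case $D<0$.* Here $\beta>0$. Choose $y_*<y_1<y_2<y_*/\theta$ and $\kappa\in(1,y_1/y_*)$. Define

$$w_1(\zeta)=\kappa^2w\big(((|t|-\epsilon)_++iy)/\kappa\big).$$

By Lemma 1(a), $w_1$ is a lower semicontinuous minimum of horizontal translates of $\kappa^2w(\cdot/\kappa)$, so $\Delta w_1\le1$. Since $\phi$ is $R$-Lipschitz and $|D|/2\le H$,

$$\kappa^2\phi\big((|t|-\epsilon)_+/\kappa\big)\ge\phi(t)+(\kappa^2-1)|D|/2-R\epsilon.$$

For small $\epsilon$ and $\delta$, (7.5) therefore holds for all real $t$. Moreover, $w_1$ vanishes outside

$$\mathcal N=\{|y|\le\kappa\sqrt{2H}\}\setminus\{|t|<\epsilon,\ |y|>\kappa y_*\}.$$

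We take $v$ so close to one that also $vy_*/y_2>\theta$.

Let $\varrho=\omega/n=v\sigma\sqrt{T/\ell}$ and use the variable $r=z/\varrho=nt$. Divide Lévy densities by $c_+\varrho^{-1-\beta}$ and the measure $G$ by $c_+\varrho^{2-\beta}$. Then $\nu$ becomes $\tilde\nu(r)=|r|^{-1-\beta}e^{-\lambda_\pm\varrho|r|}$, and $\mathcal B$ becomes $\tilde{\mathcal B}=\partial^2+\varrho\partial$, with corresponding inverse $\tilde{\mathcal I}$. Passing between $r$ and $t$ changes our bounds only by powers of $n$.

Take $m$, $g^\flat$ and $G^\flat$ from Lemma 3(a), and let $\gamma(r)=e^{-r^2/(2n)}=e^{-nt^2/2}$. On a small neighborhood of $\mathcal N$, we have $t^2+(y_1-|y|)_+^2\ge c(1+t^2)$. By Lemma 4(a), the Gaussian convolution of $\gamma G^\flat$ thus satisfies the hypothesis of Lemma 2. Applying that lemma with $\eta\le1-v$, we obtain a correction $G_1$ such that $\gamma G^\flat+G_1$ satisfies (7.4).

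Now $\gamma(r)\le(1+o(1))e^{-\lambda_\pm\varrho|r|}$ and $|\gamma'|+|\gamma''|\le C(1+r^2)\gamma/n$. With Lemmas 2(a) and 3(a), this gives

$$g_1:=\tilde{\mathcal B}(\gamma G^\flat+G_1)=\gamma g^\flat+o(1)\tilde\nu\qquad\text{uniformly in }r\ne0.\tag{7.6}$$

It remains to make the hole exact and the density nonnegative. Fix $M>2j/y_2$ with $|g^\flat(r)|\le|r|^{-1-\beta}/4$ for $|r|\ge M$. By (7.6),

$$g_2:=(m-\tilde\nu-g_1)1_{\{|r|\le M\}}=o(1)|r|^{-1-\beta}.$$

So $f=\gamma^{-1}\tilde{\mathcal I}g_2$ is supported in $[-M,M]$ and $\|f\|_1\to0$. Let $f_1$ be given by Lemma 4(b), and define the rescaled $G$ as

$$\gamma G^\flat+G_1+\gamma(f+f_1).$$

The last term satisfies (7.4) by Lemma 4(a) with $B=3$, because $9/4>H+2\delta$.

On $0<|r|\le M$, the new Lévy density is $\tilde\nu+g_1+g_2=m$. On $|r|>M$, it is $\tilde\nu+\gamma g^\flat+o(1)\tilde\nu$, which lies between $\tilde\nu/2$ and $3\tilde\nu/2$. The atom gives $\sigma_0^2-\sigma^2=O(\varrho^{2-\beta})$. Hence (7.2) holds. Finally, $\nu_0$ vanishes for $|z|\le2j\varrho/y_2$, and $2j\varrho/y_2=\rho_Tvy_*/y_2>\theta\rho_T$. □

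### 7.3. Proof of Theorem 2

Fix a small $\iota>0$, and put $\eta=T^\iota$ and $\tau=T^{1-\beta/2}$. We write $a\lesssim b$ if $a\le CT^{-C_0\iota}b$, where $C_0$ is absolute and $C$ may depend on $\iota$.

Let $K$ be a smooth probability density supported in $[-1,1]$, and $K_\eta=\eta^{-1}K(\cdot/\eta)$. Set $\Phi_r(x)=K_\eta(r-x/\sqrt T)$ and $\pi_0(r)=\mathbb E\Phi_r(L_T)$. Let $\pi(r)$ be the same quantity in the reference model. Following the spanning formula of [8], define

$$\widehat\pi(r)=\Phi_r(0)+\sum_{i=1}^N(\Phi_r''-\Phi_r')(k_i)\,e^{-k_i}\,\widehat O_T(k_i)\,\Delta_i,\qquad W_\sigma(r)=e^{-r^2/(2\sigma^2)}+\tau.$$

With $C_0$ the constant of Lemma 7, the test rejects when

$$\sup_{|r|\le1/\eta}|\widehat\pi(r)-\pi(r)|/W_\sigma(r)>T^{H-(C_0+1)\iota}.$$

By Lemma 7, its rejection probability tends to zero under the reference model.

Suppose that, along a subsequence of a regular family, the acceptance probability stays away from zero. By Lemma 7 and the triangle inequality, along that subsequence,

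$$|\pi_0(r)-\pi(r)|\lesssim T^H\big(W_\sigma(r)+W_{\sigma_0}(r)\big),\qquad|r|\le1/\eta.\tag{7.7}$$

We show that (7.7) contradicts (i) and (ii) if $\iota$ is small. The choice of $\iota$ depends only on $\beta$, $H$ and $I$ or $\theta$.

*Step 1: the Gaussian parts.* By Lemma 8, $\pi_0=K_\eta*e^{Q_0}+\tau P_0$ and $\pi=K_\eta*e^Q+\tau P$. The difference of the first terms is

$$\Gamma=K_\eta*\Big[(Q_0-Q)\int_0^1e^{sQ_0+(1-s)Q}\,ds\Big].$$

By (7.7), $|\Gamma|\lesssim T^H\vee\tau$ on $[-1,1]$. The inner integral is bounded below on $[-2,2]$. The mean value theorem therefore gives points within $\eta$ of $-1$, $0$ and $1$ at which $|Q_0-Q|\lesssim T^H\vee\tau$. The same bound follows for the coefficients of the quadratic $Q_0-Q$, and so for $|\sigma_0-\sigma|$. Consequently $W_{\sigma_0}\le CW_\sigma$ on $|r|\le1/\eta$, and

$$|\Gamma(r)|\lesssim(T^H\vee\tau)e^{-r^2/(2\sigma^2)}\ \text{ for }|r|\le1/\eta,\qquad|\Gamma(r+iy)|\lesssim(T^H\vee\tau)e^{(1+\iota)y^2/(2\sigma^2)}\ \text{ on }\mathbb C.$$

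*Step 2: comparison with $w$.* If $D>0$, then $T^H\ge\tau$, and we put $F=P_0-P$. If $D<0$, then $T^H\le\tau$, and we put $F=(\pi_0-\pi)/\tau$. In both cases $F$ is entire. Let $U_T(\zeta)=\ell^{-1}\ln|F(\sigma\sqrt\ell\,\zeta)|$. Step 1, (7.7) and Lemma 8(a) give

$$U_T\le(1+\iota)y^2/2+C_1\iota\ \text{ on }\mathbb C,\qquad U_T(t)\le-\phi(t)+C_1\iota\ \text{ for }|t|\le(\eta\sigma\sqrt\ell)^{-1}.$$

Here $C_1$, and $C_2$ and $C_3$ below, do not depend on $\iota$. For real $|t_0|\le\eta^{-1/2}$, the function

$$\frac{y^2}2-\frac{U_T(\zeta)-\iota\operatorname{Re}(\zeta-t_0)^2}{1+3\iota}+C_2\iota$$

satisfies (4.2). Indeed, the term $\iota(t-t_0)^2$ enforces the last condition outside the above range of $t$. By the minimality of $w$,

$$U_T(t_0+iy)\le y^2/2-w(t_0+iy)+C_3\iota(1+y^2),\qquad|t_0|\le\eta^{-1/2}.\tag{7.8}$$

*Step 3: case (i).* By Lemma 1(a), $w$ is bounded away from zero on $t_*I$. So (7.8) gives $|F|\le T^c$ on $\rho_TI/\sqrt T$. By Lemma 8(b), $\int_{\rho_TI}(\nu_0-\nu)=o(\rho_T^{-\beta})$. Since $\int_{\rho_TI}\nu\ge c\rho_T^{-\beta}$, this contradicts (i).

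*Step 4: case (ii).* Put $\varrho=\sigma\sqrt{T/\ell}$ and $r_1=2j\theta/y_*$. Choose $y_1<y_*$ with $r_1>2j/y_1$. For $|y|\le y_1$, a shift of the contour gives

$$\big|(\pi_0-\pi)^*(y\sqrt\ell/\sigma)\big|\le e^{-\ell y^2}\int\big|(\pi_0-\pi)(r+i\sigma\sqrt\ell\,y)\big|\,dr.$$

By Lemma 1(a), $w(t+iy)\ge w(iy_1)>0$ for all $t$. By (7.8), the range $|r|\le\eta^{-1/2}$ thus contributes at most $\tau T^ce^{\ell y^2/2}$ to the integral.

On the remaining range, we use that $\pi_0$ and $\pi$ are location mixtures of Gaussians and that $\ell|\sigma_0-\sigma|\to0$. This bounds the integrand by $2e^{\ell y^2/2}(\pi_0+\pi)(r)$. By Lemma 6(a), the contribution is at most $C\ell^5\tau\eta^{\beta/2}e^{\ell y^2/2}$. Since $\beta>0$ and $K_\eta^*(y\sqrt\ell/\sigma)\to1$, we obtain

$$\big|e^{T\psi_0(y/\varrho)}-e^{T\psi(y/\varrho)}\big|\le\tau T^ce^{-\ell y^2/2}.$$

Both exponents equal $-\ell y^2/2+o(1)$, by A1. Hence

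$$\sup_{|y|\le y_1}|(\psi_0-\psi)(y/\varrho)|\le CT^{c-\beta/2}=o(\varrho^{-\beta}).$$

Take $\Phi$ from Lemma 3(b). It vanishes to fourth order at zero, so Fourier inversion yields

$$\int\Phi(z/\varrho)(\nu_0-\nu)(z)\,dz=\frac1{2\pi}\int\Phi^*(y)\,(\psi_0-\psi)(y/\varrho)\,dy=o(\varrho^{-\beta}).$$

Also $\varrho^\beta\int\Phi(z/\varrho)\nu(z)\,dz\to c_+\int\Phi(r)|r|^{-1-\beta}dr>0$. As $\Phi$ is bounded and nonpositive outside $(-r_1,r_1)$, it follows that $\int_{|z|<r_1\varrho}\nu_0\ge c\varrho^{-\beta}$. Since $r_1\varrho=\theta\rho_T$, this contradicts (ii).

The last assertion of the theorem follows by taking $\varepsilon_i=0$. □

### 7.4. Proof of Proposition 1

Let $D<0$. Lemma 1(c) gives $y_*\le\sqrt{2H}$. By Lemma 1(a), $y^2/2-w(iy)$ is the supremum of the horizontal translates of $y^2/2-w$. It is upper semicontinuous, hence subharmonic, hence convex in $y$. It equals $y^2/2$ for $y>y_*$, so its value at zero is at least $-y_*^2/2$. Thus $y_*^2/2\ge w(0)\ge-D/2$.

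Let $D>0$. We solve the problem with a constant obstacle on a half-line by the classical hodograph method. For $a,t_0>0$ and $\operatorname{Re}f>0$, put

$$\zeta(f)=t_0+\frac2\pi f\arctan\frac af=t_0+\frac{2a}\pi-\frac2\pi\int_0^a\frac{s^2\,ds}{s^2+f^2}.$$

For $|y|<a$, the boundary values $\zeta(iy)=t_0+\frac2\pi y\operatorname{artanh}(y/a)+iy$ trace a curve $\mathcal C$. For $y>a$, they run monotonically along the slit $\mathcal S=[t_0+2a/\pi,\infty)$. For $f>0$, $\zeta(f)$ increases from $t_0$ to the tip of $\mathcal S$, with $0<\zeta'\le1$. The first quadrant is mapped into the upper half-plane. By the argument principle and reflection, $\zeta$ maps $\{\operatorname{Re}f>0\}$ conformally onto the region $\Omega$ to the right of $\mathcal C$ with $\mathcal S$ removed.

Define $w_2=y^2/2+\operatorname{Re}\int_{t_0}^\zeta f\,d\zeta$ on $\Omega$. Its Laplacian is one and its gradient is $(\operatorname{Re}f,\ y-\operatorname{Im}f)$. The gradient vanishes on $\mathcal C$, so $w_2$ extends by zero across $\mathcal C$ as a $C^1$ function. Since $\partial_tw_2>0$, we have $w_2>0$ in $\Omega$. On $\mathcal S$, $w_2$ is constant and equal to

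$$\int_0^\infty f\zeta'(f)\,df=\frac2\pi\int_0^\infty\!\!\int_0^a\frac{s^2}{s^2+f^2}\,ds\,df=\frac{a^2}2.$$

It decreases as one leaves $\mathcal S$ vertically, so $\Delta w_2\le1$ on $\mathbb C$. It is bounded, because $f$ stays bounded as $t\to\infty$.

For the upper bound, take $a\le\sqrt{2H}$ and $t_0=\sqrt{D+a^2}-2a/\pi$. Then $w\ge\phi\ge a^2/2$ on $\mathcal S$. The function $w_2-w$ is subharmonic and bounded in $\Omega$, and nonpositive on its boundary. Hence $w\ge w_2>0$ in $\Omega$, and $t_*\le t_0$. For small $a$, this is less than $\sqrt D$.

For the lower bound, take $a=\sqrt{2H}$ and $t_0=\frac2\pi\sqrt D\arctan(\sqrt D/a)$, so that $\zeta(\sqrt D)=\sqrt D$. Between $t_0$ and the tip of $\mathcal S$, the function $w_2(t)-(t^2-D)/2$ is convex, because $\zeta'\le1$. At $t=\sqrt D$ it is positive and has zero derivative. So $w_2\ge\phi$ on this interval. The same holds on $\mathcal S$, and on $[0,t_0]$ because $\phi$ increases. Thus $w_2(|t|+iy)$ satisfies (4.2), and $t_*\ge t_0$. □

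### 7.5. Auxiliary results

**LEMMA 1.** *There is a smallest function $w$ satisfying (4.2). Moreover:*

*(a) it is even in $t$ and in $y$, nondecreasing in $|t|$ and nonincreasing in $|y|$;*

*(b) $w(\zeta)\ge\phi(t_0)-Cr$ whenever $t_0$ is real, $0<r<1/2$ and $|\zeta-t_0|\le r^2$;*

*(c) $w\le(\sqrt{2H}-|y|)_+^2/2$.*

PROOF. We use standard properties of subharmonic functions [21]. The right side of (c) satisfies (4.2), so the class is nonempty.

Let $\tilde w$ be any member of the class. On either half-disc of radius $r$ about $t_0$, the subharmonic function $y^2/2-\tilde w$ is at most one. On the diameter it is at most $-\phi(t_0)+Rr$. Seen from $\zeta$, the arc has harmonic measure at most $Cr$. So (b) holds uniformly over the class.

By the Brelot–Cartan theorem, the lower semicontinuous regularization of the infimum of the class satisfies $\Delta w\le1$. By (b), it dominates $\phi$ on $\mathbb R$. It is therefore the smallest member, and it is even by uniqueness.

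For $b\ge0$, let $\mathcal P$ be the half-plane $\{y>b\}$ or $\{t<b\}$, and let $\mathcal R$ be the reflection in its boundary. Replace $w$ by $\min(w,w\circ\mathcal R)$ in $\mathcal P$. The gluing theorem preserves $\Delta w\le1$. The constraint on $\mathbb R$ is also preserved, since $\phi(2b-t)\ge\phi(t)$ for $t<b$. Minimality gives $w\le w\circ\mathcal R$ in $\mathcal P$, which proves (a). □

**LEMMA 2.** *Let $\mathcal N$ be a closed subset of a horizontal strip, with $\epsilon$-neighborhood $\mathcal N^\epsilon$. Let $w_1\ge0$ be bounded, vanish outside $\mathcal N$ and satisfy $\Delta w_1\le1$. For each $n$, let $F_0$ be entire and real on $\mathbb R$, with*

$$|F_0(\zeta)|\le Ce^{n(y^2/2-c_0-c_0t^2)}\quad\text{on }\mathcal N^\epsilon.$$

*Fix $r_0>0$ and $0<\eta<c_0\wedge\frac12$. For large $n$, there is a real $\mathsf G_1\in C^2(\mathbb R)$ such that:*

*(a) $|\mathsf G_1|+|\mathsf G_1'|+|\mathsf G_1''|\le e^{-c_0n/2-|t|}$;*

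*(b) $|F_0(t)+\mathsf G_1*\varphi_{1/n}(t)|\le Ce^{-n(1-\eta)a-|t|}$ whenever $w_1\ge a>0$ on the disc of radius $r_0$ about the real point $t$.*

*If $\mathcal N^\epsilon\subset\{t>t_1\}$ for some $t_1\ge0$, then $\mathsf G_1$ can be chosen to vanish on $(-\infty,t_1]$.*

PROOF. We use Hörmander's theorem [16, Theorem 4.4.2]. It states that, if $\Psi$ is subharmonic on $\mathbb C$ and $\int|g|^2e^{-\Psi}<\infty$, then $\bar\partial E=g$ has a solution with

$$\int|E|^2e^{-\Psi}(1+|\zeta|^2)^{-2}\le\int|g|^2e^{-\Psi}.$$

Put $h(t)=\eta t^2/2$. For the last assertion, put instead $h(t)=\eta(t-t_1)_+^2/2+(t_1-t)_+^2/2$. In both cases,

$$U=y^2/2-(1-\eta)w_1-h(t)$$

is subharmonic. Its Laplacian equals $1-\eta$ near some closed unit disc, with center $\zeta_0$, lying above the strip. Let $\Lambda$ be smooth and equal to $\ln|\zeta-\zeta_0|$ outside this disc. Then $\Psi=2nU-24\Lambda$ is subharmonic for large $n$.

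Take a smooth cutoff $\chi$ with bounded gradient, equal to one near $\mathcal N$ and supported in $\mathcal N^\epsilon$. Solve $\bar\partial E=F_0\bar\partial\chi$. Since $w_1=0$ where $\bar\partial\chi\ne0$, and $h\le\eta t^2/2$ on $\mathcal N^\epsilon$,

$$\int|E|^2e^{-2nU}(1+|\zeta|)^{20}\le Ce^{-2c_0n}.\tag{7.9}$$

The function $F_1=E-\chi F_0$ is entire. It satisfies (7.9) with $U$ replaced by the larger function $y^2/2-h$. The mean value inequality on discs of radius $1/(n(1+|\zeta|))$ gives

$$|F_1(\zeta)|\le Cne^{-c_0n}(1+|\zeta|)^{-9}e^{n(y^2/2-h(t))}.$$

Let $\Theta(u)=e^{u^2/(2n)}F_1^*(u)$, an entire function of $u=u_1+iu_2$. Moving the integral that defines $F_1^*$ to the line $y=u_1/n$, we get

$$|\Theta(u)|\le Cne^{-c_0n}(1+|u_1|/n)^{-7}\sup_t\exp\{-u_2t-nh(t)-u_2^2/(2n)\}.$$

Define $\mathsf G_1(t)=(2\pi)^{-1}\int e^{-iut}\Theta(u)\,du$, integrating along any horizontal line. Then $\mathsf G_1*\varphi_{1/n}=F_1$. The lines $u_2=\pm1$ give (a). With the second choice of $h$, the supremum is at most $e^{-u_2t_1}$ for $u_2\ge0$. Letting $u_2\to\infty$ shows that $\mathsf G_1(t)=0$ for $t<t_1$.

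On the disc in (b), $\chi=1$ and $F_0+F_1=E$. So (b) follows from (7.9) and the mean value inequality with radius $1/n$. Finally, replace $\mathsf G_1$ by its real part. □

**LEMMA 3.** *Let $0<\beta<2$ and $y_1>0$.*

*(a) For $y_2>y_1$, there is a smooth even $m\ge0$ vanishing on $|r|\le2j/y_2$, and a finite signed measure $G^\flat$ with $(G^\flat)^*=0$ on $[-y_1,y_1]$. The measure consists of an atom at zero and a density whose second derivative off zero is $g^\flat=m-|r|^{-1-\beta}$. This density and its first two derivatives are $O(|r|^{-1-\beta}(1+|r|)^{-p})$ for every $p$.*

*(b) For $r_1>2j/y_1$, there is an even Schwartz function $\Phi$ with $\Phi^*$ supported in $[-y_1,y_1]$ such that $\Phi(r)=O(r^4)$ at zero, $\Phi\le0$ for $|r|\ge r_1$, and $\int\Phi(r)|r|^{-1-\beta}dr>0$.*

PROOF. Let $\alpha=1-\beta/2$, and let $j=j_1<j_2<\cdots$ be the positive zeros of $J_\alpha$. The quadrature formula of [12, 15] states that

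$$\int_{\mathbb R}f(r)|r|^{2\alpha+1}dr=2\Big(\frac2y\Big)^{2\alpha+2}\sum_{i\ge1}\frac{j_i^{2\alpha}}{J_\alpha'(j_i)^2}\Big[f\Big(\frac{2j_i}y\Big)+f\Big(-\frac{2j_i}y\Big)\Big]\tag{7.10}$$

for entire $f$ of exponential type at most $y$ with $|r|^{2\alpha+1}f\in L^1$. The weights are positive and grow polynomially. Dividing them by $r^4$ gives a discrete measure $m_y$, which integrates $r^4f(r)$ exactly as $|r|^{-1-\beta}dr$ does.

(a) Let $m=\int m_y\,\varpi(y)\,dy$, where $\varpi$ is a smooth probability density with compact support in $(y_1,y_2)$. Put $\Omega(y)=y^{1+\beta}\varpi(y)$. By scaling, $m$ has the smooth density $r^{-1}\int\Omega(r'/r)\,m_1(dr')$ for $r>0$, which vanishes for $r\le2j/y_2$. Therefore

$$g^\flat(r)=r^{-1}\int\Omega(r'/r)\,\big(m_1(dr')-|r'|^{-1-\beta}dr'\big).$$

Write $\Omega(r'/r)=r'^4f_r(r')$. Let $k$ be a Schwartz function with $k^*$ supported in $[-1,1]$ and equal to one near zero. By (7.10), the part $k*f_r$ contributes nothing. As $r\to\infty$, the remainder $f_r-k*f_r$ is $O(r^{-p})$ in every Schwartz seminorm, for every $p$. Hence $g^\flat$ decays faster than any power.

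Give $G^\flat$ the density $\int_{|r|}^\infty(r'-|r|)g^\flat(r')\,dr'$, and choose its atom so that the total mass is zero. The stated bounds follow. Let $\Phi$ be even, with $\Phi^*\in C_c^\infty(-y_1,y_1)$ and $\Phi(0)=\Phi''(0)=0$. Then $\int\Phi''\,dG^\flat=\int\Phi g^\flat=0$ by (7.10). So the even function $u^2(G^\flat)^*(u)$ has the form $a+bu^2$ on $(-y_1,y_1)$. Since $(G^\flat)^*$ is continuous and vanishes at zero, $a=b=0$.

(b) Choose $y_0<y_1$ with $r_0:=2j/y_0<r_1$, and put

$$f(r)=(r_1^2-r^2)\left(\frac{r^{-\alpha}J_\alpha(y_0r/2)}{r^2-r_0^2}\right)^2.$$

This is an even entire function of type $y_0$, and $|r|^{2\alpha+1}f(r)=O(r^{-2})$ at infinity. It is positive at $\pm r_0$ and zero at the other nodes. By (7.10), $\int f(r)|r|^{3-\beta}dr>0$. Take $\Phi(r)=r^4f(r)k(\epsilon r)^2$, where $k$ is real and even with $k^*\in C_c^\infty$ and $k(0)=1$, and $\epsilon$ is small. □

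**LEMMA 4.** *(a) If $\mathsf M$ is a finite signed measure with $\mathsf M^*=0$ on $[-nB,nB]$, then*

$$\big|(e^{-nt^2/2}\mathsf M)*\varphi_{1/n}(\zeta)\big|\le\sqrt n\,\|\mathsf M\|\exp\{n[y^2/2-t^2/4-(B-|y|)_+^2/4]\}.$$

*(b) For real $f\in L^1$ supported in $[-M,M]$, there is a real Schwartz function $f_1$ vanishing on $[-M,M]$ with $(f+f_1)^*=0$ on $[-3,3]$. Each of its seminorms is at most $C\|f\|_1$.*

PROOF. (a) Completing the square and applying Parseval's identity, the convolution equals

$$\frac{e^{-n\zeta^2/4}}{2\sqrt2\,\pi}\int_{|u|\ge nB}e^{-u^2/(4n)-iu\zeta/2}\,\mathsf M^*(u)\,du.$$

The integrand has modulus at most $\|\mathsf M\|e^{ny^2/4-(u-ny)^2/(4n)}$. The Gaussian tail bound gives the claim.

(b) We use a Neumann series, as in [10]. Let $\mathsf P$ be multiplication by a smooth compactly supported $\chi$, with $0\le\chi\le1$ and $\chi=1$ on $[-M,M]$. Let $\mathsf Q$ be an even Fourier multiplier of the same kind, equal to one on $[-3,3]$. The operator $\mathsf{PQ}$ is compact on $L^2$, so it attains its norm. That norm is less than one, because a nonzero entire function cannot have compact support on $\mathbb R$.

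Thus $g=f+(1-\mathsf{PQ})^{-1}\mathsf{PQ}f$ solves $g=f+\mathsf{PQ}g$. It is supported in the support of $\chi$, and $\|g\|_1\le C\|f\|_1$. Take $f_1=(\chi-1)\mathsf Qg$. Then $f+f_1=g-\mathsf Qg$. □

**LEMMA 5.** *Suppose (7.2) and (7.3) hold, with $v\in(1/2,1)$ and $(1/v-1)R^2\le\delta$. Then there is a smooth $V$ for which (4.4) satisfies (b) and (c) of Theorem 1.*

PROOF. Write $\varphi=\varphi_{v\sigma^2T}$ and

$$\nu_*(z)=c_1T\omega^{-1-\beta}e^{-|z|/\omega}1_{\{|z|\ge R\omega\}},$$

with $c_1$ so small that $\nu_*\le T\nu/4$. Let $q_*$ be the convolution of $\varphi$ with the compound Poisson law of Lévy density $\nu_*$. The mass of $\nu_*$ tends to zero, so $q_*\ge c(\varphi+\varphi*\nu_*)\ge c(\varphi+\nu_*)$. Compare (7.3) with $\varphi(\omega t)=cT^{-1/2+t^2/(2v)}$ for $|t|\le R$, and with $\nu_*(\omega t)$ for $|t|\ge R$. This gives

$$|G*\varphi|\le T^{H+\delta/3}q_*.\tag{7.11}$$

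For fixed $T$, every derivative of $\varphi$, $\varphi*\nu_*$ and $G*\varphi$ is bounded by a multiple of $e^{-|x|/\omega}$, and so by a multiple of $\varphi*\nu_*$. Up to a constant factor, $q_*$ is $\varphi$ plus the convolution of $\varphi*\nu_*$ with a positive measure. Hence every derivative of $q_*$ and of $G*\varphi$ is bounded by a multiple of $q_*$.

Let $s_0=(1+v)T/2$. Choose a smooth $\chi$ with $0\le\chi(s)\le s$ and $|\chi'|\le C$, such that $\chi(s)=s$ for $s\le s_0$ and $\chi(s)=0$ for $s\ge T$. Let $q_s$ be the infinitely divisible density with

$$q_s^*=\exp\{\chi(s)\psi_0+(s-\chi(s))\psi\}.$$

For $s\ge s_0$, its Gaussian variance exceeds $v\sigma^2T$ and its Lévy density dominates $\nu_*$. So $q_s$ is the convolution of $q_*$ with a probability measure. Convolving (7.11) with that measure gives $|G*q_s|\le T^{H+\delta/3}q_s$. The bounds on derivatives transfer in the same way.

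Define $V=\sigma_0^2$ for $s\le s_0$, and

$$V(s,x)=\sigma_0^2+2(\chi'(s)-1)\frac{G*q_s(x)}{q_s(x)},\qquad s\ge s_0.$$

Then $V$ is smooth, has bounded $x$-derivatives of all orders, and satisfies (b). Equation (4.4) has a unique solution, and $e^x$ is a square integrable martingale.

With $\dagger$ denoting the adjoint, (7.1) gives $(\mathcal A_0-\mathcal A)^\dagger q=\mathcal B(G*q)$. Therefore

$$\partial_sq_s=\mathcal A_0^\dagger q_s+\tfrac12\mathcal B\big((V-\sigma_0^2)q_s\big),$$

which is the forward equation of (4.4). Let $\Phi\in C_c^\infty$ and $S>s_0$. The coefficients of (4.4) have bounded derivatives and $Z$ has all moments. Hence $g(s,x)=\mathbb E(\Phi(x_S)\mid x_s=x)$ is a $C^{1,2}$ solution of the backward equation with bounded derivatives [18, Chapters 3 and 4]. As $s\mapsto q_s$ is a $C^1$ curve of Schwartz functions, $\int g(s,x)q_s(x)\,dx$ is constant on $[s_0,S]$.

Since $x_{s_0}$ has density $q_{s_0}$, it follows that $x_S$ has density $q_S$. For $S\ge T$, this is the reference density. □

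In the remaining lemmas we use the notation of Section 7.3. A model satisfying A1 is *frozen* if the first two inequalities of A2 hold on $[0,T]$ with $\xi_s=T^{H-\iota}$.

**LEMMA 6.** *For a frozen model and $0\le k\le1$, put $\bar k=k\vee\sqrt T$ and $e_k=e^{-k^2/(2\sigma_0^2T)}$. Then:*

*(a) $\mathbb P(|x_T|\ge k)\le Ce_k+C\ell^5T\bar k^{-\beta^+}$;*

*(b) $\mathbb P(k\le|x_T|\le5\bar k)\le Ce_k+C\ell^6T\bar k^{-\beta}$;*

*(c) $O_T(\pm k)\le C\sqrt T\,e_k+C\ell^6T^{1-(\beta-1)^+/2}$.*

PROOF. Write $x=x'+J$, where $J$ sums the jumps larger than $z_0=\bar k/\ell^2$ in absolute value. The drift of $x'$ is at most $C\ell z_0^{-(\beta-1)^+}$ in absolute value. For $|\lambda|\le1/z_0$, the exponential supermartingale gives

$$\ln\mathbb Ee^{\lambda x_T'}\le\lambda^2\sigma_0^2T/2+C\big(\ell^4T^{H-\iota}+\ell Tz_0^{-(\beta\vee1)}\big)=\lambda^2\sigma_0^2T/2+o(1).$$

Taking $|\lambda|=\min\{k/(\sigma_0^2T),1/z_0\}$, we obtain $\mathbb P(|x_T'|\ge k)\le Ce_k+Ce^{-\ell^2/2}$. The probability that $J$ jumps on $[0,T]$ is at most $C\ell Tz_0^{-\beta^+}$. This proves (a).

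On the event in (b), if $|x_T'|<k$, then some jump takes $J$ into $[-6\bar k,6\bar k]$. The expected number of such jumps is at most $CT\bar kz_0^{-1-\beta}$. This proves (b).

Finally, $O_T(k)=O_T(1)+\int_k^1e^r\,\mathbb P(x_T>r)\,dr$, and $O_T(1)\le C\,\mathbb E(e^{x_T}-1)^2\le CT$. Integrating (a) gives (c) for calls. Puts are treated in the same way. □

**LEMMA 7.** *For a regular family, under A3 and A4,*

$$\mathbb E\sup_{|r|\le1/\eta}\frac{|\widehat\pi(r)-\pi_0(r)|}{W_{\sigma_0}(r)}\lesssim T^H.$$

PROOF. Stop $x$ when $\xi$ first exceeds $T^{H-\iota}$, and continue with the increments of an independent copy of $L$. This gives a frozen model. By A2, it differs from $x$ on $[0,T]$ with probability $O(T^3)$. So $\mathbb E\Phi_r(x_T)$ changes by $\lesssim T^3$. By put–call parity, $O_T$ changes by $O(T^3)$ on $[-1,1]$. These changes are negligible, and we may assume that $x$ is frozen.

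Put $k=r\sqrt T$ and $b=\eta\sqrt T$, so that $\Phi_r$ is supported in $[k-b,k+b]$. Since $|k|b\le T$, the factor $e_k$ changes by a bounded ratio when $k$ moves by $O(b)$.

We first bound the effect of the moving characteristics. For $|x-k|>2b$, only jumps of size at least $b$, lying in an interval of length $2b$, contribute to $\mathcal A_s\Phi_r(x)$. Hence

$$|(\mathcal A_s-\mathcal A_0)\Phi_r(x)|\le CT^{H-\iota}\eta^{-1}\big(b^{-2}1_{\{|x-k|\le2b\}}+b^{-\beta}\big).$$

Apply Itô's formula to $g(s,x_s)$, where $g(s,x)=\mathbb E\Phi_r(x+L_{T-s})$. With $L$ independent of $x$, we get

$$|\mathbb E\Phi_r(x_T)-\pi_0(r)|\lesssim T^H\Big(\sup_{s\le T}\mathbb P(|x_s+L_{T-s}-k|\le2b)+\tau\Big).$$

Each $x_s+L_{T-s}$ is the terminal value of a frozen model. By Lemma 6(b), the right side is $\lesssim T^HW_{\sigma_0}(r)$.

Next, the spanning formula [8] reads

$$\mathbb E\Phi_r(x_T)=\Phi_r(0)+\int(\Phi_r''-\Phi_r')(k')\,e^{-k'}O_T(k')\,dk'.$$

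The weight multiplying $O_T$ has supremum and total variation $\lesssim T^{-1}$. Let $\bar O$ be the supremum of $O_T$ on $[k-2b,k+2b]$, and let $\bar\Delta=\max_i\Delta_i$. Since $O_T$ is unimodal, the Riemann sum error is $\lesssim T^{-1}\bar\Delta\,\bar O$. By A4, the noise term in $\widehat\pi(r)$ has standard deviation $\lesssim T^{-3/4}\bar\Delta^{1/2}\bar O$. By A3 and Lemma 6(c), both are $\lesssim T^HW_{\sigma_0}(r)$.

The same bound holds for the standard deviation of the derivative in $r$ of the noise term. It therefore holds for the expected supremum of that term over an interval of length $\eta$. Summing over $O(\eta^{-2})$ intervals completes the proof. □

**LEMMA 8.** *Under A1, $\pi_0=K_\eta*e^{Q_0}+\tau P_0$. Here $e^{Q_0}$ is $1+O(T^c)$ times a Gaussian density with variance $\sigma_0^2$ and mean $O(T^c)$, where $c$ depends only on $\beta$. The function $P_0$ is entire and satisfies:*

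*(a) $|P_0(r+iy)|\le C(1+y^2)e^{y^2/(2\sigma_0^2)}$;*

*(b) for every compact interval $I'$ not containing zero,*

$$\int_{\sqrt\ell I'}P_0(r)\,dr=T^{\beta/2}\int_{\sqrt{T\ell}I'}\nu_0(z)\,dz+o(\ell^{-\beta/2}).$$

PROOF. Split $L_T/\sqrt T$ into three independent parts: a Gaussian variable containing the drift, the compensated sum $S$ of the jumps of size at most one, and the sum $J$ of the larger jumps. Let $\mathsf n$ be the density of the Gaussian part convolved with $K_\eta$.

By A1, the Gaussian mean is $O(T^c)$, $\mathbb ES=0$ and $\mathbb ES^2+\mathbb ES^6\le C\tau$. The Lévy density of $J$ is $\tau\tilde\nu_0$, where

$$\tilde\nu_0(r)=T^{(1+\beta)/2}\nu_0(r\sqrt T)1_{\{|r|>1\}}\le A|r|^{-1-\beta}1_{\{|r|>1\}}.$$

The expected number $\Lambda$ of the larger jumps is $O(T^c)$. Apart from an atom $e^{-\Lambda}$ at zero, $J$ has a density $\tau\mathsf p$, with $\|\mathsf p-\tilde\nu_0\|_\infty\le C\Lambda$. Thus $\pi_0=e^{-\Lambda}\mathsf n+\tau P_0$, where

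$$P_0(r)=e^{-\Lambda}\tau^{-1}\mathbb E\big[\mathsf n(r-S)-\mathsf n(r)+S\mathsf n'(r)\big]+\mathbb E(\mathsf n*\mathsf p)(r-S).$$

We have $|\mathsf n''(r+iy)|\le C(1+y^2)e^{y^2/(2\sigma_0^2)}$ and $\int|\mathsf n(r+iy)|\,dr\le e^{y^2/(2\sigma_0^2)}$. Since $\mathsf p$ is bounded, (a) follows.

For real $|r|\ge1$, split the first expectation according to whether $|S|\le|r|/2$. The moment bounds show that the first term of $P_0$ is $O(r^{-4})$. The second term equals $\mathsf n*\tilde\nu_0(r)+O(T^c)$. Finally, a translation of size at most $\ell^{1/4}$ changes $\int_{\sqrt\ell I'}\tilde\nu_0$ by $O(\ell^{-1/4-\beta/2})$, while $\mathsf n$ has mass $O(e^{-c\sqrt\ell})$ outside $[-\ell^{1/4},\ell^{1/4}]$. Integrating over $\sqrt\ell I'$ gives (b). □

## References

[1] ASMUSSEN, S. and ROSIŃSKI, J. (2001). Approximations of small jumps of Lévy processes with a view towards simulation. *J. Appl. Probab.* **38** 482–493.

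[2] BATENKOV, D., DEMANET, L. and MHASKAR, H. N. (2019). Stable soft extrapolation of entire functions. *Inverse Problems* **35** 015011.

[3] BELOMESTNY, D. and REISS, M. (2006). Spectral calibration of exponential Lévy models. *Finance Stoch.* **10** 449–474.

[4] BERMAN, R. J. (2009). Bergman kernels for weighted polynomials and weighted equilibrium measures of $\mathbb C^n$. *Indiana Univ. Math. J.* **58** 1921–1946.

[5] BURÉS, Ò. and VIVES, J. (2026). On the skew-curvature power law relationship in a stochastic volatility model with infinite variation Lévy jumps. arXiv:2610.23488.

[6] CARR, P., GEMAN, H., MADAN, D. and YOR, M. (2002). The fine structure of asset returns: An empirical investigation. *J. Bus.* **75** 305–332.

[7] CARR, P., GEMAN, H., MADAN, D. and YOR, M. (2004). From local volatility to local Lévy models. *Quant. Finance* **4** 581–588.

[8] CARR, P. and MADAN, D. (2001). Optimal positioning in derivative securities. *Quant. Finance* **1** 19–37.

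[9] CARR, P. and WU, L. (2003). What type of process underlies options? A simple robust test. *J. Finance* **58** 2581–2610.

[10] DONOHO, D. L. and STARK, P. B. (1989). Uncertainty principles and signal recovery. *SIAM J. Appl. Math.* **49** 906–931.

[11] DUPIRE, B. (1994). Pricing with a smile. *Risk* **7** 18–20.

[12] FRAPPIER, C. and OLIVIER, P. (1993). A quadrature formula involving zeros of Bessel functions. *Math. Comp.* **60** 303–316.

[13] FRIZ, P. K., GERHOLD, S. and YOR, M. (2014). How to make Dupire's local volatility work with jumps. *Quant. Finance* **14** 1327–1331.

[14] GORBACHEV, D., IVANOV, V. and TIKHONOV, S. (2020). Uncertainty principles for eventually constant sign bandlimited functions. *SIAM J. Math. Anal.* **52** 4751–4782.

[15] GROZEV, G. R. and RAHMAN, Q. I. (1995). A quadrature formula with zeros of Bessel functions as nodes. *Math. Comp.* **64** 715–725.

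[16] HÖRMANDER, L. (1990). *An Introduction to Complex Analysis in Several Variables*, 3rd ed. North-Holland, Amsterdam.

[17] KOHATSU-HIGA, A., ORTIZ-LATORRE, S. and TANKOV, P. (2014). Optimal simulation schemes for Lévy driven stochastic differential equations. *Math. Comp.* **83** 2293–2324.

[18] KUNITA, H. (2019). *Stochastic Flows and Jump-Diffusions*. Springer, Singapore.

[19] MIJATOVIĆ, A. and TANKOV, P. (2016). A new look at short-term implied volatility in asset price models with jumps. *Math. Finance* **26** 149–183.

[20] QIN, L. and TODOROV, V. (2019). Nonparametric implied Lévy densities. *Ann. Statist.* **47** 1025–1060.

[21] RANSFORD, T. (1995). *Potential Theory in the Complex Plane*. Cambridge Univ. Press, Cambridge.

[22] TODOROV, V. (2022). Nonparametric jump variation measures from options. *J. Econometrics* **230** 255–280.
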